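# Near Identifiability of Overlapping Communities Has a Sharp Threshold at Purity 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixed membership stochastic blockmodel, memberships are generally not identifiable unless every community has a pure node. Majmudar and Vavasis (2020) showed that almost pure nodes permit approximate recovery. If each of $k$ communities of similar size has a node with membership at least $1-\eta$, and $\eta$ is below a small multiple of $1/k$, their linear program has entrywise error $\mathcal O(k\eta)$. We study how far this can be improved when, as in their theory, the probability matrix is known exactly and the interaction matrix is nonsingular.

For every $k\ge2$ and $\eta<1/3$, two membership matrices with such nodes that explain the same graph differ, after relabelling, by at most $\eta$ in total variation at every node. This bound is attained. At $\eta=1/3$ they can differ by at least $2/3-1/(k-1)$, so the worst case jumps when $k\ge5$. For $\eta\le1/12$ we give a polynomial-time algorithm which, given $\eta$, has entrywise error at most $\eta/2$. No estimator does better in the worst case. We also show that the factor $k$ is unavoidable for the algorithm of Majmudar and Vavasis.

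## 1 Introduction

Community detection seeks groups of related nodes in a graph, and in many applications these groups overlap. The *Mixed Membership Stochastic Blockmodel (MMSB)* of Airoldi et al. (2008) describes overlap by giving each of $n$ nodes a probability distribution over $k$ communities. These distributions are the rows of a matrix $\Theta$, and the weighted graph is
$$P=\Theta B\Theta^T,\tag{1}$$
where $B$ is a $k\times k$ *community interaction matrix*. A node is *pure* if it belongs to a single community. For nonsingular $B$, one pure node per community suffices to identify $\Theta$, and under mild conditions it is also necessary (Mao et al., 2017).

Majmudar and Vavasis (2020), cited below as [MV], replace pure nodes by almost pure ones. Their algorithm, SP+LP, selects $k$ nodes by successive projection and solves one linear program (LP) for each. Let $c_{\min}$ and $c_{\max}$ be the smallest and largest column sums of $\Theta$. Suppose the selected nodes have membership at least $1-\eta$ in distinct communities, and
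$$\eta<\frac1{4k}\left(\frac{c_{\min}}{c_{\max}}-\frac12\right).$$
Then the entrywise error is at most $4\eta(2\sqrt2k+1)$ [MV, Theorem 3.4]. For Dirichlet memberships they deduce *near identifiability*: two explanations of one graph are close, with a bound that grows with $k$ and with the condition number $\kappa$ of $B$ [MV, Corollary 3.2].

These results leave open how much ambiguity almost pure nodes really allow, and how pure the nodes need to be.

**Our Contributions:** We work with exact $P$ and nonsingular $B$, and take the worst case over matrices with almost pure nodes.

1. For $\eta<1/3$ the ambiguity is exactly $\eta$. The upper bound needs no assumption on $k$, $\kappa$ or the community sizes. Its proof associates a polytope with two explanations of a graph and shows that the polytope is a combinatorial cube. Opposite facets of the cube match up the communities.
2. For $k\ge5$ the range cannot be extended, even to its endpoint. The ambiguity is at least $2/3-1/(k-1)$ at $\eta=1/3$, and at least $1-1/(k-1)$ at $\eta=(3-\sqrt5)/2\approx0.382$.
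3. The best possible entrywise error is exactly $\eta/2$ for $\eta<1/5$. For $\eta\le1/12$, linear programming attains it in polynomial time.
4. SP+LP does lose a factor of order $k$. For $k\ge5$ and $\eta=2/k$ its error can be $1$, even with $B=I$ and nearly equal community sizes.

**Existing Provable Methods:** The closest work is [MV]. We take from it the question of near identifiability, and the idea of optimizing over nonnegative vectors in the range of $P$ and normalizing them by their largest entry.

Almost pure nodes can also be treated as noisy pure nodes in near-separable nonnegative matrix factorization. Guarantees for that problem are given by Arora et al. (2012), Gillis and Luce (2014), Gillis and Vavasis (2014, 2015), Jin et al. (2024), and Barbarino and Gillis (2024). The noise they tolerate depends on conditioning, on the rank, or on both. Zhao and Li (2026) give a stability bound under approximate separability that involves a second parameter besides purity. To our knowledge, neither the exact ambiguity nor its threshold has been determined before.

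Another line of work assumes that memberships are *sufficiently scattered* and selects the factorization of minimum volume (Lin et al., 2015; Huang and Fu, 2019; Barbarino et al., 2025). Scattering forces zeros in $\Theta$, so it does not follow from the presence of almost pure nodes. The number $2/3$ has appeared for $k=3$: the permutations of $(2/3,1/3,0)$ give a standard example of a nonunique factorization (Laurberg et al., 2008). The two triangles enclosing that hexagon give memberships only $1/3$ apart, so they do not exhibit the jump found here.

**Notation:** We write $\boldsymbol\theta_j$ for column $j$ of $\Theta$, $\boldsymbol\theta^i$ for the transpose of row $i$, and $\theta_{ij}$ for an entry, and similarly for other matrices. The all-ones vector is $\mathbf e$ and the unit vectors are $\mathbf e_j$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. For probability vectors,
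$$\mathrm{TV}(\mathbf u,\mathbf v):=\tfrac12\|\mathbf u-\mathbf v\|_1=1-\sum_j\min(u_j,v_j).$$

## 2 Proposed Work

### 2.1 Problem Formulation

A *membership matrix* is a nonnegative $n\times k$ matrix whose rows sum to one. It is *$\eta$-pure* if $\|\boldsymbol\theta_j\|_\infty\ge1-\eta$ for every $j\in[k]$. It *explains* $P$ if (1) holds for some symmetric nonsingular $B\in[0,1]^{k\times k}$. As in [MV], the entrywise error is
$$\mathrm{err}(\hat\Theta,\Theta):=\min_\Pi\|\hat\Theta-\Theta\Pi\|_{\max},$$
where $\Pi$ ranges over permutation matrices. This quantity is symmetric and satisfies the triangle inequality. Our question is:

> *If $P$ has an $\eta$-pure explanation $\Theta$, how accurately does $P$ determine $\Theta$?*

**Identifiability:** The *ambiguity* $\omega_k(\eta)$ is the supremum of $\mathrm{err}(\Theta,\bar\Theta)$ over all $n$ and all pairs of $\eta$-pure $n\times k$ matrices that explain a common $P$.

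The *optimal error* $R_k(\eta)$ is the infimum, over all estimators $\hat\Theta(P,\eta)$, of the worst-case error on graphs with an $\eta$-pure explanation. An estimator cannot distinguish two explanations of the same graph, and it can always output one of them. Hence
$$\omega_k(\eta)/2\le R_k(\eta)\le\omega_k(\eta).\tag{2}$$

### 2.2 Envelope Recovery Algorithm

The algorithm has two stages. The first finds one moderately pure node in each community. It tests nodes individually and clusters those that pass, following the "robust loner" scheme of Arora et al. (2012). The distance it uses depends only on $\mathcal V:=\mathrm{range}(P)$, which removes any dependence on $\kappa$.

The second stage considers all membership matrices in which the selected nodes are moderately pure, and takes the lower envelope of their normalized columns.

**Algorithm 1: Envelope**

*Input:* $P$. *Output:* $L\in[0,1]^{n\times k}$.

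1. Let $b_1,\dots,b_k$ be the nodes returned by Algorithm 2.
2. Let $\mathcal F$ be the set of membership matrices $W$ such that $\mathbf w_j\in\mathcal V$ and $w_{b_jj}\ge7/10$ for all $j$.
3. For each $i,j$, set $L_{ij}:=\min_{W\in\mathcal F}\,w_{ij}/\|\mathbf w_j\|_\infty$.

**Algorithm 2: SelectNodes**

*Input:* $P$. *Output:* a set of nodes.

1. For all $p,q\in[n]$, compute $d(p,q):=\max\{x_p-x_q:\mathbf x\in\mathcal V,\ \mathbf 0\le\mathbf x\le\mathbf e\}$.
2. Let $\mathcal C$ be the set of nodes $p$ for which some $\mathbf x\in\mathcal V$ satisfies
$$x_p\ge\tfrac{11}{12},\qquad 0\le x_q\le1-\tfrac56\,d(p,q)\quad\text{for all }q\in[n].$$
3. Greedily choose a maximal subset of $\mathcal C$ whose pairwise distances exceed $2/5$, and return it.

## 3 Theoretical Guarantees

Let $\eta_*:=(3-\sqrt5)/2$. Our main result is the following.

**Theorem 3.1.** *Let $k\ge2$.*

*(a) If $0\le\eta<1/3$, then $\omega_k(\eta)=\eta$. Moreover, any two $\eta$-pure explanations of the same $P$ can be labelled so that $\mathrm{TV}(\boldsymbol\theta^i,\bar{\boldsymbol\theta}^i)\le\eta$ for every node $i$.*

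*(b) If $1/3\le\eta<1/2$, then*
$$\omega_k(\eta)\ge\min\left\{1,\frac{\eta(1-\eta)}{1-2\eta}\right\}-\frac1{k-1}.$$

The minimum in (b) equals $2/3$ at $\eta=1/3$ and reaches $1$ at $\eta_*$. In particular, $\omega_k$ is discontinuous at $1/3$ for every $k\ge5$.

**Corollary 3.2.** *Let $k\ge2$. Then*
$$\begin{aligned}
R_k(\eta)&=\eta/2 &&\text{if } 0\le\eta<1/5,\\
\eta/2\le R_k(\eta)&\le\eta &&\text{if } 1/5\le\eta<1/3,\\
\tfrac12-\tfrac1{2(k-1)}\le R_k(\eta)&\le\tfrac12 &&\text{if } \eta_*\le\eta<1/2.
\end{aligned}$$

In the last range, no estimator improves by more than $1/(2(k-1))$ on guessing $1/2$ for every entry.

The upper bound in Theorem 3.1 follows from a stronger inequality, which also drives the algorithm.

**Theorem 3.3.** *Let $\Theta$ and $\bar\Theta$ be $\eta$-pure $n\times k$ membership matrices with the same range, where $\eta<1/3$. There is a permutation $\pi$ of $[k]$ such that, for every node $i$,*
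$$\sum_{j=1}^k\min\left\{\frac{\theta_{ij}}{\|\boldsymbol\theta_j\|_\infty},\ \frac{\bar\theta_{i\pi(j)}}{\|\bar{\boldsymbol\theta}_{\pi(j)}\|_\infty}\right\}\ge1.\tag{3}$$
*In particular, after relabelling by $\pi$, corresponding rows are within $\eta$ in total variation.*

**Theorem 3.4.** *Suppose $P$ has an $\eta$-pure explanation $\Theta$ with $\eta\le1/12$. After a permutation of the columns of $\Theta$, the output of Algorithm 1 satisfies*
$$(1-\eta)L_{ij}\le\theta_{ij}\le(1-\eta)L_{ij}+\eta\qquad\text{for all }i,j.\tag{4}$$
*The algorithm solves $\mathcal O(n^2k)$ LPs of polynomial size, so it runs in polynomial time for rational $P$.*

Thus $L$, which is computed without knowing $\eta$, has error at most $\eta$. If $\eta$ is known, the midpoints of the intervals in (4) have error at most $\eta/2$, which is optimal.

For comparison with [MV, Theorem 3.1], let the rows of $\Theta$ be independent Dirichlet vectors with all parameters equal to $\alpha$. By [MV, Lemma C.1], $\Theta$ is $\epsilon$-pure with probability at least $1-p$ whenever
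$$n>\frac{\log(p/k)}{\log I_{1-\epsilon}(\alpha,(k-1)\alpha)},$$
where $I$ is the regularized incomplete beta function. At this same sample size, Theorem 3.4 replaces their error $\mathcal O(\alpha k^2\kappa^2\epsilon)$ by $\epsilon/2$, and it allows every $\epsilon\le1/12$. Our lower bounds concern the worst case, and do not exclude further gains from the Dirichlet assumption itself.

The last result shows that no analysis of SP+LP can give a guarantee like Theorem 3.4.

**Theorem 3.5.** *Let $k\ge5$, $0<\eta\le2/k$ and $n\ge k+2$. There is an $\eta$-pure $n\times k$ membership matrix $\Theta$ with $c_{\min}/c_{\max}\ge(n-k)/(n+3k)$ such that SP+LP, on input $P=\Theta\Theta^T$, has entrywise error at least*
$$\frac{(k-2)\eta}{2(1-\eta)}.$$

## 4 Examples

The lower bounds come from three constructions, which are verified in the appendix.

### 4.1 Ambiguity Below the Threshold

Let every row of $\Theta$ be a unit vector, with each $\mathbf e_j$ occurring. Obtain $\bar\Theta$ by replacing each row $\mathbf e_1$ with $(1-\eta)\mathbf e_1+\eta\mathbf e_2$, and each row $\mathbf e_2$ with $\eta\mathbf e_1+(1-\eta)\mathbf e_2$.

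### 4.2 Reversing a Community

Let $1/3\le\eta\le\eta_*$, and define
$$h:=\frac{\eta(1-\eta)}{1-2\eta},\qquad \mathbf u:=\frac{\mathbf e_1+\dots+\mathbf e_{k-1}}{k-1}.$$
Take $k+1$ nodes with the following memberships.

| Node | Row of $\Theta$ | Row of $\bar\Theta$ |
|---|---|---|
| $i\le k-1$ | $(1-\eta)\mathbf e_i+\eta\mathbf e_k$ | $(1-\eta)\mathbf e_i+\eta\mathbf e_k$ |
| $k$ | $h\mathbf e_k+(1-h)\mathbf u$ | $\mathbf u$ |
| $k+1$ | $\mathbf u$ | $(1-\eta)\mathbf e_k+\eta\mathbf u$ |

At $\eta=1/3$ we have $\bar{\boldsymbol\theta}_k=\frac23\mathbf e-\boldsymbol\theta_k$. The strongest member of community $k$ in either explanation has no membership in that community in the other.

### 4.3 A Hard Instance for SP+LP

Let $\Theta$ have the following rows:

- two copies of $\mathbf e_1$ and one of $\mathbf e_2$;
- $(1-\eta)\mathbf e_l+\eta\mathbf e_1$ for each $l=3,\dots,k$;
- one copy of $(2\mathbf e_2+\mathbf e_3+\dots+\mathbf e_k)/k$;
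- $N:=n-k-2$ copies of $\mathbf e/k$.

The LP for community 1 sets its small memberships in the $k-2$ almost pure nodes to zero. To remain nonnegative it must then add a multiple of community 2, and the $k-2$ small errors accumulate there.

## 5 Conclusions

With exact $P$ and nonsingular $B$, purity $1-\eta>2/3$ determines every node's memberships to within $\eta$. For $k\ge5$ this fails at purity $2/3$.

We have not determined $\omega_k$ exactly above the threshold, or $R_k$ for $1/5\le\eta<1/3$. The constant $1/12$ comes from the node selection stage, and we do not claim that it is optimal. Algorithm 1 solves many more LPs than SP+LP, and we have not analyzed it under noise. A fast algorithm with error at most $\eta$ for all $\eta<1/3$ would be of interest.

# Appendix

## A Polytope Analysis

We first reduce the problem to one about ranges.

**Lemma A.1.** *Let $\eta<1/2$. An $\eta$-pure membership matrix has rank $k$, and its range is that of any $P$ it explains. Two such matrices with the same range explain a common $P$.*

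*Proof.* For each $j$, choose a row whose $j$th entry is at least $1-\eta$. These rows form a strictly diagonally dominant matrix, so $\Theta$ has rank $k$. If $B$ is nonsingular, then $B\Theta^T$ maps onto $\mathbb R^k$, and $\mathrm{range}(P)=\mathrm{range}(\Theta)$.

If the ranges of $\Theta$ and $\bar\Theta$ agree, write $\Theta=\bar\Theta M$ with $M$ nonsingular. From $\bar\Theta M\mathbf e=\mathbf e=\bar\Theta\mathbf e$ we get $M\mathbf e=\mathbf e$. Set
$$B:=\tfrac12\mathbf e\mathbf e^T+tI,\qquad \bar B:=MBM^T=\tfrac12\mathbf e\mathbf e^T+tMM^T.$$
For small $t>0$, both are positive definite with entries in $[0,1]$, and $\Theta B\Theta^T=\bar\Theta\bar B\bar\Theta^T$. ∎

For the next four lemmas, let $X$ be a nonnegative $n\times2k$ matrix of rank $k$ with $X\mathbf e=\mathbf e$, such that every column has an entry greater than $1/3$. Define
$$D:=\{\mathbf z\in\mathbb R^{2k}:\mathbf z\ge\mathbf 0,\ X\mathbf z=\mathbf e\}.$$
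This set contains $\mathbf e$. Nonnegativity gives, for all $\mathbf z\in D$,
$$z_j\le1/\|\mathbf x_j\|_\infty<3,\tag{5}$$
so $D$ is a polytope. Recall that a point of $D$ is a vertex exactly when the columns of $X$ on its support are linearly independent. Let $\mathcal Z$ be the family of zero sets $\{j:z_j=0\}$ of the vertices of $D$.

**Lemma A.2.** *Every $F\in\mathcal Z$ has exactly $k$ elements, and its complement $F^c$ also belongs to $\mathcal Z$.*

*Proof.* Form a $2k\times2k$ matrix $G$ whose $i$th row is a row of $X$ with $i$th entry greater than $1/3$. Its rows sum to one, and $X\mathbf z=\mathbf e$ implies $G\mathbf z=\mathbf e$.

Let $\mathbf z$ be a vertex with zero set $F$. Its support has at most $k$ elements, so $|F|\ge k$. For $i\in F$ we have $\sum_{j\notin F}G_{ij}z_j=1$, so (5) gives $\sum_{j\notin F}G_{ij}>1/3$. Since also $G_{ii}>1/3$,
$$\sum_{j\in F\setminus\{i\}}G_{ij}<\frac13<G_{ii}\qquad(i\in F).\tag{6}$$
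The submatrix $G(F,F)$ is therefore strictly diagonally dominant, hence nonsingular. Its rows are rows of $X(:,F)$, so the columns of $X$ indexed by $F$ are independent. Thus $|F|=k$, and these columns form a basis of $\mathrm{range}(X)$.

Consequently some $\mathbf z'$ vanishing outside $F$ satisfies $X\mathbf z'=\mathbf e$. We show that it is positive on $F$. This is an instance of a criterion of Kaykobad (1985), and we include the argument.

For $i,j\in F$, put $v_j:=G_{jj}z'_j$, $H_{ii}:=0$, and $H_{ij}:=G_{ij}/G_{jj}$ when $i\ne j$. Then $(I+H)\mathbf v=\mathbf e$. The matrix $H$ is nonnegative, and its row sums are less than one by (6) and $G_{jj}>1/3$. Hence
$$\mathbf v=(I-H^2)^{-1}(I-H)\mathbf e=\sum_{t\ge0}H^{2t}(\mathbf e-H\mathbf e)>\mathbf 0.$$
So $\mathbf z'\in D$ has support $F$. It is a vertex, and its zero set is $F^c$. ∎

Let $\mathbf z$ be a vertex with zero set $F$. The columns indexed by $F^c$ form a basis of $\mathrm{range}(X)$. Each choice of the coordinates in $F$ therefore determines exactly one solution of $X\mathbf y=\mathbf e$.

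For $i\in F$, the points of $D$ that vanish on $F\setminus\{i\}$ form a face lying in a line. This face has positive length because $\mathbf z$ is positive on $F^c$, so it is an edge. Call its other endpoint $\mathbf z^{(i)}$. Then $z^{(i)}_i>0$, and by Lemma A.2 the zero set of $\mathbf z^{(i)}$ is
$$(F\setminus\{i\})\cup\{\mu_F(i)\}$$
for a unique index $\mu_F(i)\in F^c$. This set and $F$ are the only members of $\mathcal Z$ that contain $F\setminus\{i\}$.

**Lemma A.3.** *For each $F\in\mathcal Z$, the map $\mu_F:F\to F^c$ is a bijection.*

*Proof.* Suppose $\mu_F(i)=j$. Taking complements in Lemma A.2 shows that both $F^c$ and $(F^c\setminus\{j\})\cup\{i\}$ belong to $\mathcal Z$. Hence $\mu_{F^c}(j)=i$. So $\mu_F$ is injective, and $|F|=|F^c|$. ∎

Call two distinct indices *opposite* if every member of $\mathcal Z$ contains exactly one of them. The choice of an extremal vertex in the next proof is in the spirit of Kalai (1988).

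**Lemma A.4.** *Every $j\in[2k]$ has an opposite index.*

*Proof.* Since $\mathbf e\in D$, some vertex has positive $j$th coordinate. Among such vertices choose $\mathbf z$ with $z_j$ smallest, and let $F$ be its zero set.

By Lemma A.3, exactly one $j'\in F$ has $\mu_F(j')=j$. For every other $i\in F$ we have $z^{(i)}_j>0$, and so $z^{(i)}_j\ge z_j$ by the choice of $\mathbf z$.

Every $\mathbf y\in D$ satisfies
$$\mathbf y=\mathbf z+\sum_{i\in F}\frac{y_i}{z^{(i)}_i}\left(\mathbf z^{(i)}-\mathbf z\right),$$
because both sides are mapped to $\mathbf e$ by $X$ and they agree on $F$. If $y_{j'}=0$, coordinate $j$ of this identity gives $y_j\ge z_j>0$. Thus no member of $\mathcal Z$ contains both $j$ and $j'$. Since $\mathcal Z$ is closed under complements, no member omits both. ∎

**Lemma A.5.** *The set $[2k]$ splits into $k$ pairs such that $\mathcal Z$ consists of all sets containing exactly one index from each pair. In other words, $D$ is a combinatorial cube.*

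*Proof.* Fix $j$ and any $F\in\mathcal Z$ containing it. Such an $F$ exists by Lemma A.2. If $j'$ is opposite to $j$, then $j'$ lies in $(F\setminus\{j\})\cup\{\mu_F(j)\}$ but not in $F$. Hence $j'=\mu_F(j)$.

Opposites are therefore unique, and they split $[2k]$ into pairs. Each member of $\mathcal Z$ has one index from each pair. The identity $j'=\mu_F(j)$ shows that exchanging an index for its opposite gives another member of $\mathcal Z$. Repeated exchanges produce all $2^k$ choices. ∎

**Proof of Theorem 3.3.** Let $X:=\frac12[\,\Theta\ \ \bar\Theta\,]$. Its rows sum to one, its rank is $k$, and each column has an entry of at least $(1-\eta)/2>1/3$. So Lemma A.5 applies.

The point $(2\mathbf e,\mathbf 0)$ is a vertex of $D$ with zero set $\{k+1,\dots,2k\}$. Each pair therefore has the form $\{j,k+\pi(j)\}$ for a permutation $\pi$ of $[k]$.

Fix a node $i$. From each pair choose the index $l$ with the smaller value of $x_{il}/\|\mathbf x_l\|_\infty$, and let $S$ be the set of chosen indices. By Lemma A.5, some $\mathbf z\in D$ has support $S$. Using (5),
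$$1=\sum_{l\in S}x_{il}z_l\le\sum_{l\in S}\frac{x_{il}}{\|\mathbf x_l\|_\infty},$$
which is (3).

Every denominator in (3) is at least $1-\eta$. Hence $\sum_j\min(\theta_{ij},\bar\theta_{i\pi(j)})\ge1-\eta$, which is the total variation bound. ∎

## B LP Analysis

In the next two lemmas, $\Theta$ is a $\frac1{12}$-pure explanation of $P$, so $\mathcal V=\mathrm{range}(\Theta)$. Let $a_j$ be a node at which $\boldsymbol\theta_j$ is largest.

The function $d$ of Algorithm 2 is nonnegative and satisfies the triangle inequality. It is symmetric because $\mathbf e\in\mathcal V$, so $\mathbf x$ may be replaced by $\mathbf e-\mathbf x$.

**Lemma B.1.** *If $\mathbf x\in\mathcal V$ and $\mathbf 0\le\mathbf x\le\mathbf e$, then $\max_jx_{a_j}\ge\frac{10}{11}\|\mathbf x\|_\infty$. Moreover, for all nodes $p,q$,*
$$\tfrac56\,d(p,q)\le\mathrm{TV}(\boldsymbol\theta^p,\boldsymbol\theta^q)\le d(p,q).\tag{7}$$

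*Proof.* Write $\mathbf x=\Theta\mathbf y$, and let $y_l$ and $y_s$ be the largest and smallest entries of $\mathbf y$. Then
$$1\ge x_{a_l}\ge\frac{11y_l+y_s}{12},\qquad 0\le x_{a_s}\le\frac{11y_s+y_l}{12}.\tag{8}$$
The second chain gives $y_s\ge-y_l/11$, and the first then gives $x_{a_l}\ge\frac{10}{11}y_l$. Every entry of $\mathbf x$ is a convex combination of the entries of $\mathbf y$, so $y_l\ge\|\mathbf x\|_\infty$. This proves the first claim.

Subtracting the inequalities in (8) gives $y_l-y_s\le6/5$. Therefore
$$x_p-x_q=(\boldsymbol\theta^p-\boldsymbol\theta^q)^T\mathbf y\le\tfrac65\,\mathrm{TV}(\boldsymbol\theta^p,\boldsymbol\theta^q),$$
which proves the left inequality in (7). For the right one, take $\mathbf y$ to be the indicator vector of $\{j:\theta_{pj}>\theta_{qj}\}$. ∎

**Lemma B.2.** *Algorithm 2 returns exactly $k$ nodes. After relabelling the communities, they satisfy $\theta_{b_jj}\ge7/10$ for all $j$.*

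*Proof.* We first show that each $a_j$ lies in $\mathcal C$, with witness $\mathbf x=\boldsymbol\theta_j$. We have $\theta_{a_jj}\ge11/12$. For every node $q$, the choice of $a_j$ and (7) give
$$\theta_{qj}=\min(\theta_{qj},\theta_{a_jj})\le1-\mathrm{TV}(\boldsymbol\theta^{a_j},\boldsymbol\theta^q)\le1-\tfrac56\,d(a_j,q).$$

Now let $p\in\mathcal C$ have witness $\mathbf x$. By Lemma B.1, some $j$ satisfies
$$\tfrac56=\tfrac{10}{11}\cdot\tfrac{11}{12}\le x_{a_j}\le1-\tfrac56\,d(p,a_j).$$
Thus $d(p,a_j)\le1/5$, and (7) gives $\theta_{pj}\ge\frac{11}{12}-\frac15>\frac7{10}$.

For $j\ne l$ we have $d(a_j,a_l)\ge\theta_{a_jj}-\theta_{a_lj}\ge5/6$. Hence $\mathcal C$ splits into $k$ nonempty groups, where group $j$ lies within distance $1/5$ of $a_j$. Distances within a group are at most $2/5$. Distances between groups are at least $\frac56-\frac25>\frac25$. Step 3 therefore selects exactly one node from each group. ∎

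**Proof of Theorem 3.4.** Label the communities as in Lemma B.2. Then $\Theta\in\mathcal F$, so
$$L_{ij}\le\frac{\theta_{ij}}{\|\boldsymbol\theta_j\|_\infty}\le\frac{\theta_{ij}}{1-\eta}.$$
This is the lower bound in (4).

For the upper bound, take any $W\in\mathcal F$. It is $\frac3{10}$-pure, so by Lemma A.1 its range is all of $\mathcal V$. Apply Theorem 3.3 to $\Theta$ and $W$ with parameter $3/10$. The resulting permutation satisfies
$$w_{b_j\pi(j)}\ge\theta_{b_jj}-\tfrac3{10}\ge\tfrac4{10}.$$
Row $b_j$ of $W$ sums to one and has $w_{b_jj}\ge7/10$, so $\pi(j)=j$ for every $j$.

In (3), bound term $j$ using $W$ and all other terms using $\Theta$. Since $\Theta$ is $\eta$-pure,
$$1\le\frac{w_{ij}}{\|\mathbf w_j\|_\infty}+\frac{1-\theta_{ij}}{1-\eta}.$$
Rearranging and minimizing over $W$ gives $\theta_{ij}\le(1-\eta)L_{ij}+\eta$.

It remains to compute $L$. The entry $L_{ij}$ is the minimum of $w_{ij}/w_{pj}$ over all $p\in[n]$ and $W\in\mathcal F$ with $w_{pj}>0$. For fixed $p$, the substitution $Y=W/w_{pj}$, $s=1/w_{pj}$ of Charnes and Cooper (1962) gives the LP
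$$\begin{aligned}
\min\quad &y_{ij}\\
\text{s.t.}\quad &Y\ge0,\quad Y\mathbf e=s\mathbf e,\quad y_{pj}=1,\\
&\mathbf y_l\in\mathcal V,\quad y_{b_ll}\ge\tfrac7{10}s\qquad(l\in[k]).
\end{aligned}$$
Conversely, any feasible point has $s\ge1$ and $Y/s\in\mathcal F$. So $L_{ij}$ is the least optimal value among those of the $n$ LPs that are feasible. Including Algorithm 2, at most $n^2k+n^2+n$ LPs are solved. ∎

**Proof of Theorem 3.5.** Take $\Theta$ from Section 4.3. It is $\eta$-pure, and its column sums are
$$2+(k-2)\eta+\frac Nk,\qquad 1+\frac{N+2}k,\qquad 1-\eta+\frac{N+1}k,$$
for columns $1$, $2$ and $l\ge3$ respectively. All lie in $[n/k-1,\ n/k+3]$, which gives the stated ratio.

Successive projection first selects a column of $P$ of largest norm. We have
$$\|\boldsymbol\theta_1\|^2\ge2+\frac N{k^2},\qquad\|\boldsymbol\theta_j\|^2\le1+\frac{N+4}{k^2}\quad(j\ge2).$$
Column $p$ of $P$ is the convex combination $\sum_j\theta_{pj}\boldsymbol\theta_j$. Its norm is therefore largest exactly when $\boldsymbol\theta^p=\mathbf e_1$.

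For this node, SP+LP minimizes $\mathbf e^T\mathbf x$ subject to $\mathbf x=\Theta\mathbf y\ge\mathbf 0$ and $y_1\ge1$, and outputs $\mathbf x/\|\mathbf x\|_\infty$. Put
$$\gamma:=\frac{(k-2)\eta}{2(1-\eta)},\qquad S:=\sum_{l\ge3}\Big(y_l+\frac{\eta}{1-\eta}y_1\Big),\qquad T:=2y_2+\sum_{l\ge3}y_l.$$
The assumption $\eta\le2/k$ gives $\gamma\le1$ and $\eta<1/2$. Feasibility makes $T$ and every summand of $S$ nonnegative. Also
$$y_2=\gamma y_1+\frac{T-S}2,\qquad\mathbf e^T\mathbf y=(1-\gamma)y_1+\frac{S+T}2.$$
Summing the entries of $\mathbf x$ gives
$$\mathbf e^T\mathbf x=(2+\gamma)y_1+\Big(\frac12-\eta\Big)S+\Big(\frac12+\frac1k\Big)T+\frac Nk\Big((1-\gamma)y_1+\frac{S+T}2\Big).$$

The coefficients of $y_1$, $S$ and $T$ are positive. The point
$$\mathbf y=\Big(1,\ \gamma,\ -\frac\eta{1-\eta},\ \dots,\ -\frac\eta{1-\eta}\Big)^T$$
is feasible, and it is the only feasible point with $y_1=1$ and $S=T=0$. It is therefore the unique optimum.

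The corresponding $\mathbf x$ equals $1$ at the copies of $\mathbf e_1$, $\gamma$ at $\mathbf e_2$, $(1-\gamma)/k$ at the copies of $\mathbf e/k$, and $0$ elsewhere. Thus $\|\mathbf x\|_\infty=1$, and $\mathbf x$ is an output column. Its $\ell_\infty$ distance from $\boldsymbol\theta_1$ is at least $\gamma$, and its distance from every other column of $\Theta$ is $1$. ∎

## C Proof of Main Theorem

**Proof of Theorem 3.1.** (a) By Lemma A.1, two $\eta$-pure explanations of $P$ have the same range. Theorem 3.3 gives the total variation bound. Total variation bounds the difference in each coordinate, so $\omega_k(\eta)\le\eta$.

The matrices of Section 4.1 are $\eta$-pure. They have the same range, since one is obtained from the other by a nonsingular mixing of two columns. By Lemma A.1 they explain a common $P$. At a node with $\boldsymbol\theta^i=\mathbf e_1$, every entry of $\bar{\boldsymbol\theta}^i$ is at most $1-\eta$. The error is therefore at least $\eta$ under every permutation.

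(b) First let $1/3\le\eta\le\eta_*$, and take the matrices of Section 4.2. The condition $\eta\ge1/3$ gives $h\ge1-\eta$. The condition $\eta\le\eta_*$ gives $\eta^2-3\eta+1\ge0$, which is equivalent to $h\le1$. Both matrices are thus $\eta$-pure membership matrices, and both have rank $k$.

Put $t:=(1-2\eta)/(1-\eta)$, so that $th=\eta$ and $(1-t)(1-\eta)=\eta$. The rows $\mathbf r^1,\dots,\mathbf r^{k+1}$ of either matrix satisfy
$$t\,\mathbf r^k+(1-t)\,\mathbf r^{k+1}=\eta\mathbf e_k+(1-\eta)\mathbf u=\frac1{k-1}\sum_{i<k}\mathbf r^i.$$
Both ranges therefore lie in the same hyperplane of $\mathbb R^{k+1}$. Having dimension $k$, they both equal it. By Lemma A.1, the matrices explain a common $P$.

We have $\theta_{kk}=h$, while every entry in row $k$ of $\bar\Theta$ is at most $1/(k-1)$. Hence $\mathrm{err}(\Theta,\bar\Theta)\ge h-1/(k-1)$.

For $\eta>\eta_*$, use the example at $\eta_*$, where $h=1$. Its matrices are also $\eta$-pure. ∎

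**Proof of Corollary 3.2.** The lower bounds, and the upper bound $\eta$, follow from (2) and Theorem 3.1. The constant estimator gives the upper bound $1/2$. It remains to show that $R_k(\eta)\le\eta/2$ when $\eta<1/5$.

Given $P$, fix one $\eta$-pure explanation $\Theta^0$. Label every other $\eta$-pure explanation so that it is entrywise within $\eta$ of $\Theta^0$.

Let $\Theta'$ and $\Theta''$ be two of these labelled explanations, and suppose that Theorem 3.3 matches column $j$ of $\Theta'$ with column $l\ne j$ of $\Theta''$. At a node $i$ with $\theta'_{ij}\ge1-\eta$, we then have
$$\theta^0_{ij}\ge1-2\eta,\qquad\theta''_{il}\ge1-2\eta,\qquad\theta^0_{il}\ge1-3\eta.$$
Row $i$ of $\Theta^0$ would sum to at least $2-5\eta>1$, a contradiction.

The matching is therefore the identity, and $\|\Theta'-\Theta''\|_{\max}\le\eta$. Over all labelled explanations, each entry ranges within an interval of length at most $\eta$. The matrix of midpoints of these intervals is within $\eta/2$ of every $\eta$-pure explanation of $P$. ∎
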